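# Tight Delay Bounds for Multiclass FIFO with Dependent Poisson Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Misra [1] bounded the waiting time in a FIFO queue with dependent classes, and left open how much information about the dependence can improve the bound. We settle this, up to constant factors, for Poisson classes with light-tailed i.i.d. service times, when the information is a list of sets of mutually independent classes. For every such list, we find the exact order of the worst-case fraction of traffic that waits longer than $\tau$. It is an exponential, times a power of $\tau$, times powers of iterated logarithms. One stationary input attains this order for all classes and all large $\tau$.

With no information, the optimized union bound is tight. For $N$ identically distributed, $k$-wise independent classes with $k<N$, the order is $\tau^{-(k-1)/2}e^{-k\theta^*\tau/N}$, where $\theta^*$ is the decay rate under full independence. Two further examples have the prefactors $\tau^{-3/10}$ and $\tau^{-5/4}(\log\tau)^{5/2}$.

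## 1. Introduction

The traffic of one class is often easier to describe than its relation to other classes. The audio and video streams of a conference, for instance, may each have a good model although their joint law is unknown. If they share a FIFO queue, a delay guarantee must cover every joint law consistent with what is known.

For $N$ independent Poisson classes, Kingman's argument [2] bounds the waiting time tail by $e^{-\theta^*\tau}$. For dependent classes, Jiang and Misra [1, Theorem 3] divide the server among the classes and apply a union bound. With constant service times, this gives a bound of the form $Ne^{-\theta^*\tau/N}$ [1, Corollary 3]. Their simulation lies well below the bound, and they suggest using information about the dependence to improve it.

Stochastic network calculus offers improvements when a copula is available [3] or the flows are negatively dependent [4]. Particular joint laws with Poisson marginals are studied in [5, 6], and stochastic bounds for a queue in which one stream triggers another are proved in [7]. For a single sum of random variables, sharp bounds under arbitrary dependence go back to Makarov and Rüschendorf [8, 9]; see [10] for recent work. Under partial independence, there are the fractional covering inequalities of Finner and Janson [11, 12] and the extremal problems studied in [13, 14]. To our knowledge, the worst tail that a stationary input with given unequal Poisson classes can cause has not been determined, even without independence constraints.

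We determine its order under any list of independence constraints of the kind described in the abstract. Service times must have a moment generating function whose domain is open, which covers the constant and exponential cases of [1]. The constant factors depend on the class laws and on the list, and we do not optimize them.

The exponential part of the upper bound combines the ideas of [2, 11, 12]. The contributions are the exact prefactor and the stationary input that attains it. Section 2 describes two obstacles, Section 3 proves the bounds, and Section 4 evaluates them.

## 2. Difficulties

### 2.1 Individual Customers

The bounds in [1] are stated for each individual customer. Under unrestricted dependence, no nontrivial bound of that kind exists. Let $W_n^j$ be the waiting time of the $j$th customer of class $n$.

**Proposition 1.** *For any two Poisson classes with positive i.i.d. service times and any $\tau$, the supremum of $P\{W_1^j>\tau\}$ over all $j$ and all joint laws is $1$.*

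The proof is in Appendix A. A burstiness bound that holds at each fixed time can fail at the arrival time of a customer from another class. We therefore bound the workload at fixed times and the long-run fraction of traffic that waits too long.

### 2.2 Synchronized Arrivals

One might expect the worst input to make arrivals coincide. Consider Case 5 of [1], with arrival rates $10$ and $1$ per ms and constant service times $0.08$ and $0.1$ ms. If every class 2 arrival coincides with a class 1 arrival, the decay rate solves
$$9(e^{0.08\theta}-1)+(e^{0.18\theta}-1)=\theta$$
and is about $2.05$ per ms. Section 4.1 shows that the worst rate is about $1.47$.

To reach that rate, we align whole bursts. Bursts of all lengths must be aligned within one stationary process, without changing any class law or any prescribed independence.

## 3. Main Results

### 3.1 System Model and Notation

A work-conserving FIFO server with an unlimited buffer starts empty. Ties are broken arbitrarily. Class $n\in\{1,\dots,N\}$ has Poisson arrival times $a_n^j$ of rate $\lambda_n>0$. Its service times $Y_n^j$ are i.i.d. copies of $Y_n>0$, independent of its arrival times. Put
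$$\rho_n=\lambda_nE[Y_n],\qquad \Lambda_n(\theta)=\lambda_n\big(E[e^{\theta Y_n}]-1\big).$$

We assume throughout that $\rho=\sum_n\rho_n<1$. We also assume that $\Lambda_n$ is finite below some $\bar\theta_n\in(0,\infty]$ and tends to infinity at $\bar\theta_n$. Let $\theta^*$ be the positive root of $\sum_n\Lambda_n(\theta)=\theta$.

Let $\mathcal S$ be a family of sets of classes that contains all singletons and is closed under taking subsets. An input is **admissible** if it has the above class laws and, for each $S\in\mathcal S$, the input processes of the classes in $S$ are mutually independent. It need not be jointly stationary.

Let $A_n(s,t)$ be the total service time brought by class $n$ in $(s,t]$, and let $A=\sum_nA_n$. The workload is $V(t)=\sup_{0\le s\le t}[A(s,t)-(t-s)]$. We study
$$\Psi(\tau)=\sup_{t\ge0}P\{V(t)>\tau\},\qquad 
G_n(\tau)=\limsup_{t\to\infty}\frac1{\rho_nt}\,E\sum_{j:\,a_n^j\le t}Y_n^j\,1\{W_n^j>\tau\}.$$
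Thus $G_n(\tau)$ is the fraction of class $n$ traffic that waits longer than $\tau$. For constant service times, it is the fraction of customers. For independent classes, it is the usual steady-state waiting time tail.

For $v\in\mathbb R^N$, write $v(S)=\sum_{n\in S}v_n$. The indicator vector of $S$ is $\mathbf 1_S$. The positive constants $c,C$ may change from line to line, and depend only on the class laws and $\mathcal S$.

### 3.2 The Decay Rate

Define
$$I_n(y)=\sup_{\theta\ge0}[\theta y-\Lambda_n(\theta)],\qquad 
J(x)=\max_{S\in\mathcal S}\sum_{n\in S}I_n(x_n),\qquad 
\gamma=\inf_{\sum_nx_n>1}\frac{J(x)}{\sum_nx_n-1}. \tag{1}$$
Here $x_n$ represents the rate at which class $n$ brings work during a burst. The following lemma is proved in Appendix B.

**Lemma 1.** *We have $\gamma\ge\theta^*/N$, and the infimum in (1) has a unique minimizer $x$. Put $\theta_n=I_n'(x_n)$, $h_n=I_n(x_n)$ and $H=J(x)$. These numbers are positive. Put $p_n=\gamma/\theta_n$, and call $S\in\mathcal S$ active if $h(S)=H$. There is a probability vector $q$ on the active sets such that*
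$$\sum_Sq_S\mathbf 1_S=p,\qquad p\cdot h=H,\qquad \sum_np_n\Lambda_n(\theta_n)=\gamma. \tag{2}$$

*Conversely, let $\theta_n\in(0,\bar\theta_n)$ satisfy $\sum_n\Lambda_n(\theta_n)/\theta_n=1$, and put $h_n=\theta_n\Lambda_n'(\theta_n)-\Lambda_n(\theta_n)$. Suppose a probability vector $q$ on the sets maximizing $h(S)$ has $\sum_{S\ni n}q_S=g/\theta_n$ for all $n$. Then $\gamma=g$ and $x_n=\Lambda_n'(\theta_n)$.*

Set
$$L_n(t)=\theta_nA_n(0,t)-\Lambda_n(\theta_n)t,\qquad L_S(t)=\sum_{n\in S}L_n(t).$$
By (2), the vector $L(t)=(L_n(t))_n$ satisfies
$$p\cdot L(t)=\gamma\,[A(0,t)-t]. \tag{3}$$

**Theorem 1.** *For every admissible input, every class $n$ and every $\tau\ge0$,*
$$\rho_nG_n(\tau)\le\Psi(\tau)\le e^{1-\gamma\tau}.$$

*Proof.* Extend the input to negative times by independent classes. Fix $t_0$, and compute $L(t)$ from the window $(t_0-t,t_0]$. For $S\in\mathcal S$, the process $e^{L_S(t)}$ is a mean-one martingale in its own filtration. Hence $L_S^*=\sup_tL_S(t)$ satisfies $P\{L_S^*>z\}\le e^{-z}$.

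By (2) and (3), $\gamma V(t_0)\le\sum_Sq_SL_S^*$. Convexity gives
$$E(\gamma V(t_0)-z)^+\le e^{-z}\qquad(z\ge0).$$
If $\gamma\tau\ge1$, Markov's inequality with $z=\gamma\tau-1$ proves the bound on $\Psi$. Otherwise that bound is trivial. Taking $z=0$ also gives $EV(t_0)\le1/\gamma$.

The process $(V-\tau)^+$ decreases at rate $1\{V>\tau\}$ between arrivals and never jumps down. A customer who waits longer than $\tau$ raises it by a full service time. So
$$\sum_{j:\,a_n^j\le t}Y_n^j1\{W_n^j>\tau\}\le V(t)+\int_0^t1\{V(s)>\tau\}\,ds.$$
Take expectations, divide by $t$, and let $t\to\infty$. ∎

### 3.3 The Sharp Upper Bound

The prefactor comes from a finite sequence of linear programs. Let $\mathcal S_{-1}$ be the family of active sets, and let
$$Q_0=\Big\{q\in[0,\infty)^{\mathcal S_{-1}}:\ \sum_Sq_S\mathbf 1_S=p\Big\}.$$
By (2), this is a nonempty polytope of probability vectors. For $i=0,1,\dots$, define:

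- $\mathcal S_i$, the family of sets $S$ with $q_S>0$ for some $q\in Q_i$;
- $R_i$, the linear span of $\{\mathbf 1_S:S\in\mathcal S_i\}$;
- $R_{i,S}$, the space of vectors in $R_i$ that vanish outside $S$, and $d_i(S)=\dim R_{i,S}$;
- $m_i=\max_{q\in Q_i}\sum_Sq_Sd_i(S)$, and $Q_{i+1}$, the set of maximizers.

The $Q_i$ are decreasing faces of $Q_0$, so there is a first $\ell\ge0$ with $Q_{\ell+1}=Q_\ell$. Writing $\log^{(i)}$ for the $i$-fold iterated logarithm, put
$$\boxed{\ \Phi(\tau)=e^{-\gamma\tau}\,\tau^{-(m_0-1)/2}\prod_{i=1}^{\ell}\big(\log^{(i)}\tau\big)^{m_{i-1}-m_i}.\ }$$

**Theorem 2.** *There are $C$ and $\tau_0$ such that every admissible input satisfies $\rho_nG_n(\tau)\le\Psi(\tau)\le C\Phi(\tau)$ for all $n$ and all $\tau\ge\tau_0$.*

Both this theorem and the lower bound use a local estimate and a choice of centre for the vector $L(t)$.

**The local estimate.** Let $T_n$ be the first integer $i\ge1$ with $L_n(i)\le0$. Given $\Delta,M>0$ and an integer $t\ge1$, let $E_n(t,u)$ be the event that

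- $T_n>t$, and $t$ is the first maximizer of $L_n$ on $\{0,1,\dots,T_n\}$;
- $L_n(t)-L_n(t-1)\le M$ and $u\le L_n(t)<u+\Delta$.

Events of the same class with different $t$ are disjoint. The next lemma is proved in Appendix C.

**Lemma 2.** *(a) For all integers $t\ge1$ and all real $u$,*
$$P\{u\le L_n(t)<u+1\}\le Ct^{-1/2}e^{-u}e^{-c|u-h_nt|/\sqrt t}.$$
*(b) For every $K$, there are $\Delta,M,c_K>0$ such that, for every $n$, all large $t$ and $|u-h_nt|\le K\sqrt t$,*
$$P(E_n(t,u))\ge c_Kt^{-1/2}e^{-u}.$$

**The centre.** Put $\kappa_{-1}(S)=0$, $\kappa_0(S)=d_0(S)-m_0$, and
$$\kappa_i(S)=d_i(S)-d_{i-1}(S)+m_{i-1}-m_i\qquad(1\le i\le\ell).$$
For $-1\le i\le\ell$, consider maximizing $\sum_Sq_S\kappa_i(S)$ over the $q\in Q_0$ supported on $\mathcal S_i$. For $i\ge0$ this feasible set is $Q_i$, because $Q_i$ is a face of $Q_0$. In every case, the value is $0$ and the set of maximizers is $Q_{i+1}$.

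A linear program with a finite optimum has an optimal dual solution whose tight constraints correspond exactly to the variables that are positive in some optimal primal solution. This is strict complementarity [15]. It gives vectors $b_i\in\mathbb R^N$ with
$$p\cdot b_i=0,\qquad \kappa_i(S)+b_i(S)\ \begin{cases}=0,&S\in\mathcal S_{i+1},\\<0,&S\in\mathcal S_i\setminus\mathcal S_{i+1}.\end{cases} \tag{4}$$

For large $r$, define scales $s_0=\sqrt r$ and $s_{i+1}=\log s_i$. Put
$$u^r=\frac rH\,h+\sum_{i=0}^\ell s_{i+1}b_i,$$
$$w(r)=e^{-r}s_0^{-m_0}\prod_{i=1}^\ell s_i^{m_{i-1}-m_i},\qquad 
\nu_S(r)=s_0^{-d_0(S)}\prod_{i=1}^\ell s_i^{d_{i-1}(S)-d_i(S)}.$$
Then $p\cdot u^r=r$. Moreover, $\sqrt r\,w(r)$ has the order of $\Phi(\tau)$ when $r=\gamma\tau+O(1)$. Substitution gives
$$\Gamma_S:=\log\frac{w(r)e^{u^r(S)}}{\nu_S(r)}
=-r\Big(1-\frac{h(S)}H\Big)+\sum_{i=0}^\ell\big(\kappa_i(S)+b_i(S)\big)s_{i+1}. \tag{5}$$
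By (4), for large $r$,
$$\Gamma_S=0\ \text{ on }\mathcal S_\ell,\qquad 
-Cs_{i+1}\le\Gamma_S\le-cs_{i+1}\ \text{ on }\mathcal S_i\setminus\mathcal S_{i+1}\quad(0\le i<\ell). \tag{6}$$

*Proof of Theorem 2.* Compute $L$ backwards from $t_0$ as in Theorem 1, and put $r=\gamma(\tau-1)$. If $V(t_0)>\tau$, then $p\cdot L(t)>r$ for some integer $t\ge1$. We cover this event by events that each involve only one independent set.

Let $y=L(t)-u^r$, so that $p\cdot y>0$. Put $X_S=y(S)+\Gamma_S$ for $S\in\mathcal S_0$. Averaging with any $q\in Q_\ell$ shows that $\max_SX_S>0$. Choose a maximizing set $S$ and an integer $k\ge1$ with $k-1<X_S\le k$.

Write $\sigma_i=s_{i+1}$ for $i<\ell$, and $\sigma_\ell=1$. By (6), $y(S')\le Ck\sigma_i$ for every $S'\in\mathcal S_i$. Fix $q\in Q_i$ that is positive on all of $\mathcal S_i$. Since $\sum_{S'}q_{S'}y(S')=p\cdot y>0$, we also get $y(S')\ge-Ck\sigma_i$ on $\mathcal S_i$. The orthogonal projection of $y$ onto $R_i$ therefore has norm at most $Ck\sigma_i$. In particular, the event
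$$F(t,S,k)=\big\{k-1<X_S\le k,\quad |\mathrm{proj}_{R_{i,S}}\,y|\le Ck\sigma_i\ \text{ for }0\le i\le\ell\big\}$$
occurs. This event involves only the classes in $S$, which are independent.

Put $z=u^r(S)-\Gamma_S+k$. For large $r$ we have $z\ge r/2$, and (5) gives $e^{-z}=e^{-k}w(r)/\nu_S(r)$. On $F(t,S,k)$ we have $z-1<L_S(t)\le z$.

Let $F^+\subset\mathbb R^S$ be the $\sqrt N$-neighbourhood of the values of $(L_n(t))_{n\in S}$ allowed by $F(t,S,k)$. Applying Lemma 2(a) on unit cubes, with $h$ restricted to $S$, gives
$$P(F(t,S,k))\le Ct^{-|S|/2}e^{-z}\int_{F^+}e^{-c|\xi-th|/\sqrt t}\,d\xi.$$

We estimate the integral as follows.

- Since $h(S)=H$, we have $|\xi-th|\ge c|z-Ht|-C$ on $F^+$. Use this for half of the exponent.
- Integrate the other half over the orthogonal complement of $R_{0,S}$ in $\mathbb R^S$. This gives at most $Ct^{(|S|-d_0(S))/2}$.
- Within $R_{0,S}$, the component in $R_{i-1,S}\cap R_{i,S}^\perp$ ranges over a ball of radius $Cks_i$, for $1\le i\le\ell$. The component in $R_{\ell,S}$ ranges over a ball of radius $Ck$. The volume is at most $Ck^N\nu_S(r)r^{d_0(S)/2}$.

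With $d=d_0(S)$, we obtain
$$P(F(t,S,k))\le Ck^Ne^{-k}\,w(r)\,(r/t)^{d/2}\,e^{-c|z-Ht|/\sqrt t}.$$
Here $d\ge1$, because $\mathbf 1_S\in R_{0,S}$. Furthermore,
$$\sum_{t\ge1}t^{-d/2}e^{-c|z-Ht|/\sqrt t}\le Cz^{(1-d)/2}\le Cr^{(1-d)/2}.$$
Indeed, on $z/2\le Ht\le2z$ the exponentials sum to $O(\sqrt z)$, and all other terms together contribute $O(e^{-c\sqrt z})$. Summing over $t$, $k$ and $S$ gives $P\{V(t_0)>\tau\}\le C\sqrt r\,w(r)\le C\Phi(\tau)$. ∎

### 3.4 A Stationary Input Attaining the Bound

**Theorem 3.** *There is an admissible input, not depending on $\tau$, for which*
$$G_n(\tau)\ge c\,\Phi(\tau)$$
*for every class $n$ and all large $\tau$. It is jointly stationary and regenerative, its cycle length has a finite exponential moment, and it has no simultaneous arrivals.*

*Proof.* In this proof, $P$ is the law under which all classes are independent. We change the law of one cycle to make joint bursts more likely, and then concatenate such cycles.

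**Step 1: burst heights.** Fix a small $\varepsilon>0$. For large $r$, let $\pi_r$ be the law of
$$U=u^r+s_0b_{-1}+\sum_{i=0}^\ell Z_i,$$
where the $Z_i$ are independent and $Z_i$ is uniform on the centred ball of radius $\varepsilon s_i$ in $R_i^\perp$. Since $p\in R_i$ for all $i$, we have $p\cdot U=r$.

For nonempty $S\in\mathcal S$ and any cube $B\subset\mathbb R^S$ of a fixed side length, we claim that
$$\pi_r\{(U_n)_{n\in S}\in B\}\le C\,r^{-|S|/2}/\nu_S(r). \tag{7}$$
Put $R_{-1,S}=\mathbb R^S$ and $O_i=R_{i-1,S}\cap R_{i,S}^\perp$ for $0\le i\le\ell$. Projection onto $O_i$ annihilates $Z_j$ for $j<i$. It maps $R_i^\perp$ onto $O_i$, because a vector of $O_i$ orthogonal to $R_i^\perp$ lies in $R_{i,S}$ and is therefore zero.

Given $Z_{i+1},\dots,Z_\ell$, the projection of $U$ onto $O_i$ thus lies in the projection of $B$ with probability at most $Cs_i^{-\dim O_i}$. Revealing $Z_\ell,\dots,Z_0$ in this order and multiplying proves (7).

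**Step 2: joint bursts with bounded marginal densities.** Consider the integer pairs $(r,t)$ with $r\ge r_0$ and $|t-r/H|\le\sqrt r$. For some fixed $K$, they satisfy $|U_n-h_nt|\le K\sqrt t$. Choose $\Delta$ and $M$ from Lemma 2(b), and then take $r_0$ large. For any set $S$ of classes, define
$$f_S=\sum_{(r,t)}w(r)\int\prod_{n\in S}\frac{1_{E_n(t,u_n)}}{P(E_n(t,u_n))}\,\pi_r(du),\qquad f=f_{\{1,\dots,N\}}.$$
The constant $f_\emptyset=Ef$ is finite. By independence, $f_S$ is the conditional expectation of $f$ given the classes in $S$.

We show that $f_S$ is bounded for every nonempty $S\in\mathcal S$. On a given sample path, at most one $t$ contributes, since $t$ must be the first maximizer for each class in $S$. For this $t$, the integrand vanishes unless $(u_n)_{n\in S}$ lies in a cube of side $\Delta$. By Lemma 2(b), (5) and (7), the term indexed by $r$ is at most
$$C\exp\big(\Gamma_S+\sup\,[U(S)-u^r(S)]\big), \tag{8}$$
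where the supremum is over the support of $\pi_r$. There are four cases.

1. *$S$ is not active.* Then (8) is at most $Ce^{-cr}$, which is summable in $r$.

2. *$S\in\mathcal S_{-1}\setminus\mathcal S_0$.* Then $b_{-1}(S)<0$ and $\Gamma_S=O(\log r)$. For small $\varepsilon$, (8) is at most $Ce^{-c\sqrt r}$, which is again summable.

3. *$S\in\mathcal S_i\setminus\mathcal S_{i+1}$ with $0\le i<\ell$.* Then $b_{-1}(S)=0$, and $Z_j(S)=0$ for $j\le i$. Hence $|U(S)-u^r(S)|\le2\sqrt N\varepsilon s_{i+1}$ for large $r$. By (6), for small $\varepsilon$, (8) is at most $Ce^{-cs_{i+1}}$.

   For our fixed $t$, all the values $s_{i+1}(r)$ are within a factor $2$ of one number $s$. A nonzero term requires $|u^r(S)-L_S(t)|\le Cs$. Since $u^{r+1}(S)-u^r(S)\to1$, there are at most $Cs$ such terms. Their sum is at most $Cse^{-cs}\le C$.

4. *$S\in\mathcal S_\ell$.* Then $\Gamma_S=0$ and $U(S)=u^r(S)$, so each term is at most $C$. A nonzero term requires $|u^r(S)-L_S(t)|\le N\Delta$, which allows only a bounded number of values of $r$.

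**Step 3: restoring independence.** We remove the components of $f$ indexed by $\mathcal S$ in its Hoeffding decomposition [16]. Related corrections of low-order marginals appear in [14, 17]. Put
$$\hat f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f_{S'},\qquad 
D=1+\delta\Big(f-\sum_{S\in\mathcal S}\hat f_S\Big).$$
By Step 2, we can choose $\delta>0$ so that
$$\tfrac12+\delta f\le D\le\tfrac32+\delta f. \tag{9}$$

Given the classes in $S'\in\mathcal S$, the conditional expectation of $\hat f_S$ is $\hat f_S$ if $S\subseteq S'$, and zero otherwise. Also $\sum_{S\subseteq S'}\hat f_S=f_{S'}$. The conditional expectation of $D$ is therefore $1$. So the law $P'$ defined by $dP'=D\,dP$ is an admissible input.

**Step 4: cycles.** Let $T'=\max_nT_n$, and let $T$ be the first class 1 arrival time after $T'$. The density $D$ depends only on the path up to $T'$. By the strong Markov property, under $P'$ the path after $T$ has law $P$ and is independent of the path on $(0,T]$. Likewise, $T-T'$ is exponential and independent of $T'$, so $T$ has a density.

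We have $P\{T_n>i\}\le(Ee^{L_n(1)/2})^i$, and $Ee^{L_n(1)/2}<1$ by Jensen's inequality. Thus $Ee^{\alpha T}<\infty$ for some $\alpha>0$. Each event $\mathcal E=\bigcap_nE_n(t,u_n)$ used at level $r$ has $P(\mathcal E)\ge e^{-Cr}$. For small $\beta>0$,
$$E[e^{\alpha\beta T}\mid\mathcal E]\le\big(Ee^{\alpha T}/P(\mathcal E)\big)^\beta\le Ce^{r/2}.$$
Since $\sum_r\sqrt r\,w(r)e^{r/2}<\infty$, (9) shows that $T$ has an exponential moment under $P'$.

Take i.i.d. paths with law $P'$, cut each at its time $T$, and concatenate them. To see that the result is admissible, let $P_j$ be the law of $j$ such cycles followed by an independent $P$-path. Equivalently, $P_j$ is the law of $j-1$ cycles followed by an independent uncut $P'$-path.

For $S\in\mathcal S$, the laws $P$ and $P'$ agree on the classes in $S$. Hence so do $P_j$ and $P_{j-1}$, and by induction so do $P_j$ and $P_0=P$. Every cycle is longer than $1$, so $P_j$ agrees with the infinite concatenation on $[0,j]$. This proves admissibility.

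A regenerative process whose cycle length has a density and a finite mean has a stationary version, consisting of an initial piece followed by i.i.d. cycles. Its time shifts converge to that version in total variation [18, Chapter 10]. Every shift of our input is admissible, so the stationary version is admissible too. It has no simultaneous arrivals, because $P'$ is absolutely continuous with respect to $P$.

**Step 5: waiting times.** Put $r=\lfloor\gamma(\tau+1)+NM\rfloor+1$, and measure time from the start of a cycle. On each event $\mathcal E$ at level $r$, we have $t<T$ and
$$p\cdot L(t-1)\ge r-NM>\gamma(\tau+1),\qquad A_n(t-1,t)\ge\rho_n. \tag{10}$$
The last inequality follows from $L_n(t)>L_n(t-1)$ and $\Lambda_n(\theta_n)\ge\rho_n\theta_n$.

By (3), whenever (10) holds, every customer arriving in $(t-1,t]$ waits at least $A(0,t-1)-t>\tau$. This is true whatever the workload at the start of the cycle.

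There are at least $\sqrt r$ values of $t$ at level $r$. By (9), a cycle satisfies (10) for some integer $t<T$ with probability at least $\delta\sqrt r\,w(r)$. The renewal reward theorem gives
$$G_n(\tau)\ge\frac{\delta\sqrt r\,w(r)}{E_{P'}[T]}\ge c\,\Phi(\tau).\qquad∎$$

## 4. Examples

By Theorems 2 and 3, $\Phi$ is the exact worst-case order of $\Psi$ and of every $G_n$. The corollaries below evaluate it. Their proofs are in Appendix D.

### 4.1 Arbitrary Dependence

**Corollary 1.** *Suppose $\mathcal S$ contains only the singletons and the empty set. Then $\Phi(\tau)=e^{-\gamma\tau}$ with $1/\gamma=\sum_n1/\theta_n$, where the $\theta_n$ are determined by*
$$\sum_n\frac{\Lambda_n(\theta_n)}{\theta_n}=1,\qquad \theta_n\Lambda_n'(\theta_n)-\Lambda_n(\theta_n)\ \text{ is the same for all }n.$$
*We have $\gamma=\theta^*/N$ if and only if $\theta^*\Lambda_n'(\theta^*)-\Lambda_n(\theta^*)$ is the same for all $n$. For exponential service times with rates $\mu_n$,*
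$$\frac1\gamma=\sum_n\frac1{\mu_n}+\frac1{1-\rho}\Big(\sum_n\frac{\sqrt{\lambda_n}}{\mu_n}\Big)^2.$$

In the union bound of [1, Theorem 3], give class $n$ the share $\Lambda_n(\theta_n)/\theta_n$ of the server and the share $p_n$ of the threshold. Kingman's bound for each class then gives $\Psi(\tau)\le Ne^{-\gamma\tau}$. With these parameters, that method cannot be improved by more than a constant factor, even for stationary regenerative inputs.

For Case 5 of [1], the decay rates are as follows. We use the exact $\theta^*$ in place of the quadratic approximation used there.

| Input or bound | Decay rate per ms |
|---|---|
| Independent classes, $\theta^*$ | 2.52 |
| Coinciding arrivals (Section 2.2) | 2.05 |
| Worst admissible input, $\gamma$ | 1.47 |
| Bound of [1, Corollary 3], $\theta^*/2$ | 1.26 |

### 4.2 Limited Independence

**Corollary 2.** *Let $\mathcal S$ consist of all sets of at most $k$ classes, where $1\le k<N$. Put $m=k-\#\{n:\theta_n=\gamma\}$. Then $m\ge1$ and $\Phi(\tau)=\tau^{-(m-1)/2}e^{-\gamma\tau}$. For identically distributed classes,*
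$$\Phi(\tau)=\tau^{-(k-1)/2}\,e^{-k\theta^*\tau/N}.$$

For identically distributed classes, pairwise independence thus only doubles the guaranteed decay rate, however many classes there are. Even independence of every $N-1$ classes does not recover $\theta^*$.

### 4.3 Fractional Powers and Logarithms

**Corollary 3.** *Let the classes be identically distributed.*

*(a) If $N=5$ and the maximal sets of $\mathcal S$ are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{4,5\}$, then*
$$\Phi(\tau)=\tau^{-3/10}e^{-2\theta^*\tau/5}.$$

*(b) Let $N=8$. Let the maximal sets be $\{1,2,3,4\}$, $\{5,6,7,8\}$, and the $24$ sets with one class from $\{1,2\}$, one from $\{3,4\}$ and two from $\{5,6,7,8\}$. Then*
$$\Phi(\tau)=\tau^{-5/4}(\log\tau)^{5/2}e^{-\theta^*\tau/2}.$$

## Appendix

### A. Proof of Proposition 1

Extend class 2 to negative times. Let $\chi(s)$ indicate that it brings more than $\tau+1$ work in $(s-1,s)$, and put $\alpha=E\chi(s)>0$. Let $g_j$ be the gamma density of $a_1^j$, and put
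$$F_j=\alpha^{-1}\int\chi(s)g_j(s)\,ds.$$
Values of $\chi$ more than one time unit apart are independent. Hence $EF_j=1$ and $\mathrm{Var}\,F_j\le2\alpha^{-1}\sup g_j\to0$.

Consider the measure with density $\chi(a_1^j)/(\alpha\max(F_j,1))$ relative to the independent law. Each of its marginals is at most the required class law, and its mass is $E\min(F_j,1)\to1$. Complete it to a joint law by adding the product of the two marginal deficits, divided by their common mass if that mass is positive.

Under this law, $\chi(a_1^j)=1$ and $a_1^j>1$ with probability tending to $1$. On that event $W_1^j>\tau$. ∎

### B. Proof of Lemma 1

The derivative $\Lambda_n'$ increases strictly from $\rho_n$ to infinity on $[0,\bar\theta_n)$. So $I_n$ is finite, convex and continuously differentiable. It vanishes on $(-\infty,\rho_n]$, and above $\rho_n$ its derivative is the inverse of $\Lambda_n'$. For every $x$,
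$$J(x)\ge\frac1N\sum_nI_n(x_n)\ge\frac{\theta^*}N\Big(\sum_nx_n-1\Big). \tag{11}$$
This gives $\gamma\ge\theta^*/N$.

Take a minimizing sequence, which we may assume has $x_n\ge\rho_n$. Suppose it is unbounded. Along a subsequence, $\sum_nx_n\to\infty$ and $x/\sum_nx_n\to v$ for some probability vector $v$. Since $I_n(y)/y\to\bar\theta_n$ as $y\to\infty$,
$$\sum_{n\in S:\,v_n>0}\bar\theta_nv_n\le\gamma\qquad(S\in\mathcal S).$$
If $v_n>0$, then $\bar\theta_n$ is finite and $I_n(y)-\bar\theta_ny\le-\Lambda_n(I_n'(y))\to-\infty$. Hence $J(sv)-\gamma s\to-\infty$ as $s\to\infty$. This contradicts $J(sv)\ge\gamma(s-1)$.

The sequence therefore has a limit point $x$ with $\sum_nx_n\ge1$. Since $\rho<1$, we have $J(x)>0$. Thus $\sum_nx_n>1$ and $x$ is a minimizer.

This $x$ also minimizes the convex function $J(x)-\gamma(\sum_nx_n-1)$ on $\mathbb R^N$. The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So some probability vector $q$ on the active sets satisfies $\theta_n\sum_{S\ni n}q_S=\gamma$ for all $n$. This proves positivity and the first two identities in (2). The third follows from
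$$\gamma\Big(\sum_nx_n-1\Big)=H=p\cdot h=\gamma\sum_nx_n-\sum_np_n\Lambda_n(\theta_n).$$

Under the hypotheses of the converse, every $x'$ satisfies
$$J(x')\ge\sum_n\frac g{\theta_n}I_n(x_n')\ge\sum_n\frac g{\theta_n}\big(\theta_nx_n'-\Lambda_n(\theta_n)\big)=g\Big(\sum_nx_n'-1\Big).$$
Equality holds throughout exactly when $x_n'=\Lambda_n'(\theta_n)$ for all $n$. At that point $J(x')>0$, so $\sum_nx'_n>1$. This proves the converse. Applying it with $g=\gamma$ proves uniqueness. ∎

### C. Proof of Lemma 2

Drop the index $n$. Let $\tilde P$ have density $e^{L(t)}$ with respect to $P$ up to time $t$. Under $\tilde P$, the sequence $L(i)$ is a random walk. Its increment $X$ has mean $h$, positive variance and a finite moment generating function near zero. It is also unbounded above.

**(a)** Tilt $\tilde P$ further by $e^{vL(t)}$, where $|v|=\eta/\sqrt t$ for a small fixed $\eta$, and $v$ has the sign of $u-ht$. We have $\log\tilde Ee^{v(X-h)}\le Cv^2$. So on $\{u\le L(t)<u+1\}$, the density of $P$ with respect to the new law is at most
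$$Ce^{-u}e^{-\eta|u-ht|/\sqrt t}.$$
The Berry–Esseen theorem applies uniformly for $|v|\le\eta$. It bounds the new probability of any unit interval by $Ct^{-1/2}$, which proves (a).

**(b)** Constants in this part may depend on $K$. By the Berry–Esseen theorem, there are $\Delta_0,c_0>0$ such that
$$\tilde P\{u\le L(t)<u+\Delta_0\}\ge c_0t^{-1/2}$$
for large $t$ and $|u-ht|\le(K+1)\sqrt t$. It suffices to take $\Delta_0$ large enough that the Gaussian mass dominates the error term. The same probability is at most $Ct^{-1/2}$ for all $u$ and $t$.

Put $\beta=\tilde Ee^{-X/2}=Ee^{L(1)/2}<1$. Then $\tilde P\{L(i)\le-z\}\le e^{-z/2}\beta^i$. Conditioning at time $i$ when $i\le t/2$ gives
$$\tilde P\Big\{u\le L(t)<u+\Delta_0,\ \min_{i\le t}L(i)\le-z\Big\}
\le e^{-z/2}\Big(Ct^{-1/2}\sum_{i\le t/2}\beta^i+\sum_{i>t/2}\beta^i\Big)
\le Ce^{-z/2}t^{-1/2}.$$
The same estimate holds for the reversed walk $L(t)-L(t-i)$. Choose $z>0$ so that $Ce^{-z/2}\le c_0/4$ and $\tilde P\{z\le X<z+1\}>0$.

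Require the first and last of the $t$ increments to lie in $[z,z+1)$. Require the middle $t-2$ increments to have their sum in $[u-2z,u-2z+\Delta_0)$, with all forward and backward partial sums above $-z$. For large $t$ and $|u-ht|\le K\sqrt t$, these requirements have $\tilde P$-probability at least $ct^{-1/2}$.

With $M=z+1$ and $\Delta=\Delta_0+2$, they imply
$$0<L(i)<L(t)\quad(0<i<t),\qquad L(t)-L(t-1)\le M,\qquad u\le L(t)<u+\Delta.$$
Their $P$-probability is therefore at least $ct^{-1/2}e^{-u-\Delta}$.

Finally, require $L(i)\le L(t)$ for all integers $i>t$. This event is independent of the past. It has a fixed positive probability, because the walk has negative drift under $P$. Together, the requirements imply $E_n(t,u)$. Taking the largest $M$ and $\Delta$ over the classes completes the proof. ∎

### D. Proofs of the Corollaries

We first record a consequence of the converse in Lemma 1. Suppose the classes are identically distributed and the largest sets of $\mathcal S$ have size $k$. If some distribution on these sets contains each class with probability $k/N$, then
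$$\theta_n=\theta^*,\qquad p_n=k/N,\qquad\gamma=k\theta^*/N. \tag{12}$$

**Corollary 1.** Since every $p_n$ is positive, all singletons are active. The polytope $Q_0$ is a single point, $\sum_np_n=1$, and $d_0=1$ on singletons. So $\ell=0$ and $m_0=1$. Lemma 1 gives the stated equations and the uniqueness of their solution. The criterion for $\gamma=\theta^*/N$ is the condition for equality throughout (11).

For exponential service times, $h_n=\lambda_n\theta_n^2/(\mu_n-\theta_n)^2$. Setting $h_n=H$ gives
$$\frac1{\theta_n}=\frac1{\mu_n}+\frac{\sqrt{\lambda_n}}{\mu_n\sqrt H},\qquad 
\frac{\Lambda_n(\theta_n)}{\theta_n}=\rho_n+\frac{\sqrt{\lambda_nH}}{\mu_n}.$$
Summing the second identity over $n$ determines $H$. Summing the first then gives $1/\gamma$. ∎

**Corollary 2.** Let $B=\{n:p_n=1\}$. Active sets have size $k$, so $\sum_np_n=k$. Since $k<N$ and every $p_n$ is positive, $1\le m<|B^c|$.

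Every class lies in an active set, so no $h_n$ is below the $k$th largest value. A class whose $h_n$ is above that value lies in every active set, and hence in $B$. Thus $B\cup U$ is active for every $m$-element set $U\subset B^c$.

The restriction of $p$ to $B^c$ has coordinates in $(0,1)$ that sum to $m$. It is therefore a strictly positive convex combination of all the vectors $\mathbf 1_U$. Hence $\mathcal S_0$ consists exactly of the sets $B\cup U$. The vectors $\mathbf 1_U$ span $\mathbb R^{B^c}$, so
$$R_0=\{v:\ v_n=v(B^c)/m\ \text{ for all }n\in B\}.$$
This gives $d_0(B\cup U)=m$ for every $U$, so $\ell=0$ and $m_0=m$. For identically distributed classes, (12) gives $B=\emptyset$. ∎

**Corollary 3(a).** Put weight $1/5$ on each pair within $\{1,2,3\}$, and weight $2/5$ on $\{4,5\}$. Then (12) applies, and this is the only point of $Q_0$. The space $R_0$ is $\{v:v_4=v_5\}$. So $d_0=2$ on the first three pairs and $d_0(\{4,5\})=1$. Hence $\ell=0$ and $m_0=8/5$. ∎

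**Corollary 3(b).** Put $S'=\{1,2,3,4\}$ and $S''=\{5,6,7,8\}$. The uniform distribution on $\{S',S''\}$ contains each class with probability $1/2$. So does the uniform distribution on the other $24$ maximal sets. Hence (12) applies, and $\mathcal S_0$ consists of all $26$ sets.

A vector that sums to zero on the $24$ sets has $v_1=v_2$, $v_3=v_4$ and $v_5=\dots=v_8$. Adding the conditions from $S'$ and $S''$ shows that $R_0^\perp$ is spanned by $(1,1,-1,-1,0,0,0,0)$. Thus $d_0(S'')=4$, and $d_0=3$ on the other $25$ sets.

Since $q_{S''}\le p_5=1/2$, we get $m_0=7/2$. The only maximizer is $q_{S'}=q_{S''}=1/2$. Then $R_1$ is spanned by $\mathbf 1_{S'}$ and $\mathbf 1_{S''}$, so $m_1=1$ and $\ell=1$. ∎
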